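# Total Variation Convergence of Optimal Intensities of a Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the intensity measure of total mass $a$ that minimises the expected cost of connecting subscribers to the nearest points of a Poisson process. Molchanov and Zuyev found its limit as $a\to\infty$ under the hypothesis that the optimal measures have convergent densities. We prove, with no hypothesis on the optimal measures, that after normalisation they converge in total variation. In particular, the mass of their singular parts tends to zero. The result holds in every dimension $d\ge2$ and for every power cost, provided the subscribers have a smooth density on a convex polytope. The same theorem covers optimal random quantisers for smooth rapidly decreasing sources, the trapping of a random ball whose centre and bounded radius have suitably smooth laws, and the approximation of a smooth uniformly convex function by tangent planes on a polytope. The proof treats the optimality condition as an obstacle problem of order $d+1$. Pointwise convergence of the densities is not claimed.

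**Key-words:** Poisson process, optimisation on measures, high intensity solution, random quantisation, Voronoi tessellation, obstacle problem

**AMS Subject Classification** Primary: 60D05, 60G55, 49K45. Secondary: 35R35, 42B20, 94A34

## 1 Introduction

When the stations of a network, the words of a code or the nodes of an approximation scheme are drawn independently, the designer chooses only the measure from which they are drawn. Molchanov and Zuyev [11] developed a variational calculus for this choice. The optimal measure $a\mu_a$ of total mass $a$ is rarely explicit, so they studied its limit as $a\to\infty$, the *high intensity solution*. For instance, they found that the density of stations in the plane should be proportional to the power $2/3$ of the density of subscribers.

These results are conditional. Theorem 4.3 of [11] assumes that the unknown measures $\mu_a$ are absolutely continuous and that their densities converge (Condition **(M)**). The condition is used to make the rescaled optimal measure approach a multiple of Lebesgue measure in total variation. An explicit solution confirms this convergence for uniformly distributed subscribers on a segment [11, Remark 5.1]. We know of no proof in higher dimensions.

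The limit density itself is classical. It is the best *fixed* sampling density for random quantisers [17, 7], and it describes the weak limit of optimal deterministic quantisers [9]. See [3] for random circumscribed polytopes and [4] for quantisation with Bregman divergences. These results do not describe the exact optimiser $\mu_a$, and there are reasons to suspect it of being singular. The optimal measures in related problems of information theory are discrete [14, 15]. Moreover, Pronzato and Zhigljavsky [12, 13] found that, for spherically symmetric sources, sampling from a single sphere can be much better than sampling from the limit density unless the sample is extremely large.

In this paper we prove that $\mu_a$ converges in total variation, in every dimension $d\ge2$, for smooth data on a convex polyhedron. Convexity of the objective gives only weak convergence, since atomic measures come arbitrarily close to the minimum. Our result is therefore a regularity theorem for exact minimisers.

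Section 2 states the theorem and reduces it to a local statement. In Section 3 we show that the first variation of the objective is, up to a smoother remainder, a potential of the optimal measure with a kernel close to $-|x-y|$. Nothing is known in advance about the smoothness of that measure. The estimate comes from the fact that Voronoi cells are polytopes, and uses integration by parts along faces, as in the Fourier analysis of polytopes [5, 8].

The optimality condition thus becomes a perturbed obstacle problem for $(-\Delta)^{(d+1)/2}$. Obstacle problems of order at most two were used in [6] to prove regularity of minimising measures, but here there is no maximum principle. In Section 4 we replace it by an energy argument, related to that of Bernis [2], at the points where a certain maximal function is small. Section 5 gives applications and states what remains open.

We use the following notation:

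- $\lambda$ : Lebesgue measure in $\mathbb R^d$;
- $\mathbb B_R$ : the closed Euclidean ball of radius $R$ centred at the origin, and $b_d=\lambda(\mathbb B_1)$;
- $\|\eta\|$ : the total variation of a signed measure $\eta$;
- $\|\cdot\|_1$, $W^{j,1}$, $H^m$ : the $L^1$ norm and the usual Sobolev spaces;
- $t_+=\max(t,0)$;
- $c,C$ : positive constants that do not depend on $a$; we write $u\asymp v$ if $cv\le u\le Cv$.

## 2 The high intensity problem

### 2.1 Main result

Fix $d\ge2$ and $\beta>0$. The data satisfy the following conditions.

**(X)** $X\subseteq\mathbb R^d$ is an intersection of finitely many closed half-spaces (possibly none) and has non-empty interior. The function $q$ belongs to the Schwartz class on $\mathbb R^d$, is non-negative on $X$, and $\int_Xq>0$.

**(F)** $f\in C^\infty(\mathbb R^d)$, $D^2f\ge cI$, and each derivative of $f$ of order at least two is bounded.

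**(W)** $w(r)=r^{\beta-1}w_0(r)$, where $w_0\ge0$ is smooth on $[0,\infty)$, $w_0(0)=1$, and $w_0$ is constant for large $r$.

Put
$$\rho(z,x)=\big[2\big(f(z)-f(x)-\nabla f(x)\cdot(z-x)\big)\big]^{1/2},\qquad B(z,r)=\{x:\rho(z,x)\le r\}.$$
For $f(x)=|x|^2/2$ these are the Euclidean distance and balls. In general,
$$\rho(z,x)\asymp|z-x|,\qquad|\nabla_x\rho|\asymp1,\qquad|D_x^2\rho|\le C(1+|z-x|^{-1}).\tag{2.1}$$
The function $z\mapsto\rho(z,x)^2-\rho(z,y)^2$ is affine, with gradient of length $\asymp|x-y|$. Hence the Voronoi cells defined by $\rho$ are convex polyhedra.

The cost of a finite configuration $\Pi\subset X$ is
$$F(\Pi)=\int_Xq(z)\int_0^{\rho(z,\Pi)}w(r)\,dr\,dz,\qquad\rho(z,\Pi)=\inf_{x\in\Pi}\rho(z,x).$$
Let $\mu$ be a measure on $X$ of mass $a$. We consider two models.

- In the *Poisson model*, $\Pi$ is a Poisson process with intensity measure $\mu$, and $e(t)=e^{-t}$. Here we require $w_0(r)=0$ for large $r$, so that $F(\emptyset)<\infty$.
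- In the *binomial model*, $a$ is an integer, $\Pi$ consists of $a$ independent points with law $\mu/a$, and $e(t)=(1-t/a)^a$.

In both models the problem is
$$\Phi(\mu)=\mathbf E_\mu F(\Pi)=\int_X\int_0^\infty q(z)w(r)\,e\big(\mu(B(z,r))\big)\,dr\,dz\to\inf,\qquad\mu(X)=a.\tag{2.2}$$
Let $\kappa=(\det D^2f)^{1/2}$, and let $p$ be the probability density
$$p(x)\propto q(x)^{d/(d+\beta)}\,\kappa(x)^{\beta/(d+\beta)},\quad x\in X,\tag{2.3}$$
extended by zero outside $X$.

**Theorem 2.1.** *Assume* **(X)**, **(F)** *and* **(W)**. *In either model, Problem* (2.2) *has a solution, and any solutions $a\mu_a$ satisfy*
$$\|\mu_a-p\lambda\|\to0\quad\text{as }a\to\infty.$$
*Equivalently, the singular part of $\mu_a$ has vanishing mass, and the density of its absolutely continuous part converges to $p$ in $L^1$.*

**Corollary 2.2.** *In the Poisson model put $\hat\mu_a^x(\bullet)=a\mu_a(x+a^{-1/d}\bullet)$. Under the same assumptions, for every bounded Borel set $W$,*
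$$\int_X\big\|\hat\mu_a^x|_W-p(x)\lambda|_W\big\|\,dx\to0.$$
*The same holds with the two measures replaced by the laws of the corresponding Poisson processes.*

*Proof.* By Fubini's theorem and continuity of translations in $L^1$, the integral is at most $\lambda(W)\|\mu_a-p\lambda\|+o(1)$. The distance between two Poisson laws is at most twice the distance between their intensity measures. □

The integrand here is the quantity that Condition **(M)** controls in [11, (4.24)].

### 2.2 Necessary condition for a minimum

Write $e_k=|e^{(k)}|$. For $k\le3$ and $a\ge6$ one has $e_k(t)\le e^{-t/2}$ on $[0,a]$, and $e_k(t)\to e^{-t}$ uniformly as $a\to\infty$. Define
$$G(x)=\int_Xq(z)\int_0^{\rho(z,x)}w(r)\,e_1\big(\mu(B(z,r))\big)\,dr\,dz.\tag{2.4}$$
This function is finite and continuous. In the Poisson model, $G-\Phi(\mu)$ is the expected first difference of [11], and the second assertion below is [11, (4.2)].

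**Lemma 2.3.** *Problem* (2.2) *has a solution. For any solution $\mu$, the function $G$ attains its minimum over $X$ at every point of $\operatorname{supp}\mu$.*

*Proof.* Note that $\Phi(a\delta_x)<\infty$. The sets $B(z,r)$ are compact, so $\Phi$ is lower semicontinuous under vague convergence by Fatou's lemma. Mass lost in a vague limit can be restored without increasing $\Phi$. This proves existence.

By convexity we may differentiate $\Phi((1-t)\mu+ta\delta_x)$ at $t=0$ under the integral. The derivative equals $aG(x)-\int G\,d\mu$ and is non-negative for every $x\in X$. Integration with respect to $\mu$ shows that it vanishes $\mu$-almost everywhere. □

### 2.3 Masses of small balls

Put $\varepsilon=a^{-1/d}$, $M_a(z,r)=a\mu_a(B(z,\varepsilon r))$ and $M(z,r)=b_dr^dp(z)/\kappa(z)$.

**Lemma 2.4.** *$M_a\to M$ in $L^1(\mathbb R^d\times[0,1])$.*

*Proof.* Let $\nu=q(z)r^{\beta-1}dz\,dr$ on $X\times(0,\infty)$, so that $\varepsilon^{-\beta}\Phi(a\mu_a)=\int w_0(\varepsilon r)e(M_a)\,d\nu$. For bounded $r$, the set $\{\rho(z,x)\le\varepsilon r\}$ has volume $(1+o(1))\varepsilon^db_dr^d/\kappa$ in either variable, uniformly in the other.

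For an upper bound, take the trial density $a((1-\eta)p+\eta\pi)$, where $\pi\propto(1+|x|)^{-d-1}$ is a probability density on $X$. Fix a large $T$. If $z\in X$ and $t\le T(1+|z|)$, convexity of $X$ gives $\int_{B(z,t)}\pi\ge ct^d(1+|z|)^{-C}$. Since $q$ decreases rapidly, dominated convergence applies to these balls.

Larger balls do not contribute in the Poisson model. In the binomial model the complement of such a ball has probability at most $T/(2t)$, so they contribute $O(2^{-a})$. Letting $a\to\infty$ and then $\eta\downarrow0$ gives
$$\limsup\varepsilon^{-\beta}\Phi(a\mu_a)\le\int e^{-M}d\nu<\infty.\tag{2.5}$$

By (2.3), the quantity $u=\kappa(z)^{-1}q(z)\int_0^\infty b_dr^{d+\beta-1}e^{-M(z,r)}dr$ is constant on $X\cap\{q>0\}$. Hence $\int Me^{-M}d\nu=u$. For fixed $R$, Fubini's theorem and uniform continuity give $\int_{r\le R}M_ae^{-M}d\nu\le u+o(1)$.

The function $D_a=e^{-M_a}-e^{-M}(1+M-M_a)$ is non-negative, and (2.5) now yields
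$$\limsup\int_{r\le R}D_a\,d\nu\le\int_{r>R}(1+M)e^{-M}d\nu.$$
The left-hand side increases with $R$ and the right-hand side tends to zero, so the left-hand side vanishes. By strict convexity of the exponential, $M_a\to M$ in $\nu$-measure on $\{r\le1\}$. Therefore $(M-M_a)_+\to0$ in $L^1(\mathbb R^d\times[0,1])$. Since the integral of $\kappa M_a$ over this set tends to that of $\kappa M$, the lemma follows. □

### 2.4 Rescaling

Take any sequence $a\to\infty$. By Lemma 2.4 and the Hardy–Littlewood weak type inequality, there is a subsequence along which the maximal function of $z\mapsto\int_0^1|M_a-M|\,dr$ tends to zero almost everywhere. Fix an interior point $x_0$ of $X$ at which this holds and $q(x_0)>0$.

Put $A_0=D^2f(x_0)^{-1/2}$ and write points as $x_0+\varepsilon A_0x$. Replace $f$, $q$ and $w$ by
$$\varepsilon^{-2}f(x_0+\varepsilon A_0x),\qquad q(x_0+\varepsilon A_0x)/q(x_0),\qquad r^{\beta-1}w_0(\varepsilon r).$$
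*Until the end of Section 4, the symbols $X,f,\rho,B,q,w,G$ refer to the rescaled problem, and $\mu$ is the rescaled measure $a\mu_a$.* They all depend on $a$, which is large and runs along the subsequence. Constants may depend on $x_0$.

Let $p_0=p(x_0)/\kappa(x_0)$, and let $L=\eta/\varepsilon$ for a small fixed $\eta>0$. The following properties hold.

**(R1)** $\mathbb B_{2L}\subset X$, and **(F)** and (2.1) hold uniformly in $a$. For all $j,\alpha,k$,
$$|w^{(j)}(r)|\le C_jr^{\beta-1-j},\qquad|\partial^\alpha q(z)|\le C_{\alpha,k}(1+|z|/L)^{-k}.$$
Also $D^2f\to I$, $q\to1$ and $r^{1-\beta}w(r)\to1$ locally uniformly.

**(R2)** $\mu\to p_0\lambda$ vaguely, and $\mu(\mathbb B_R)\le CR^d$ for $R\ge1$.

**(R3)** There is $R_0$ such that for each $R\ge R_0$ one can find a family $\mathcal S_R$ of at most $C$ Euclidean balls with two properties. Each has $\mu$-mass at least $c\min(R,L)^d$. Every $B(z,r)$ with $r\ge R/2$ that meets $\mathbb B_{10}$ contains one of them.

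Property **(R1)** is immediate. The choice of $x_0$ gives, uniformly in $R>0$,
$$\int_{\mathbb B_R}\int_0^1\big|\mu(B(z,r))-b_dr^d\bar p(z)\big|\,dr\,dz\le o(1)R^d,$$
where $\bar p(z)=(p/\kappa)(x_0+\varepsilon A_0z)$ is bounded and exceeds $p_0/2$ on $\mathbb B_{2L}$. Since $\int_0^1\mu(B(z,r))\,dr=\int(1-\rho(z,x))_+\,\mu(dx)$, the upper bound in **(R2)** follows. Any vague limit assigns mass $p_0b_dr^d$ to almost every ball of radius $r\le1$, so it equals $p_0\lambda$.

The same estimate shows that, for fixed $\theta>0$ and $R_0(\theta)\le t\le L$, every Euclidean ball of radius $\theta t$ inside $\mathbb B_{2t}$ has mass at least $ct^d$. The bi-Lipschitz map $\nabla f$ takes $B(z,r)$ to a convex set lying between concentric balls of radii $cr$ and $Cr$. Hence, for a suitable $\theta$, if $x\in B(z,r)$ and $r\ge t/2$, then $B(z,r)\cap(x+\mathbb B_t)$ contains a Euclidean ball of radius $2\theta t$. Taking $t=\min(R,L)$ and balls centred on a $\theta t$-net proves **(R3)**.

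For every $k$,
$$(1+R/L)^{-k}e^{-c\min(R,L)^d}\le C_k(1+R)^{-k}.\tag{2.6}$$
Consequently,
$$|q(z)|\,e^{-\mu(B(z,\rho(z,x)))/2}\le C_k(1+|z|)^{-k},\qquad x\in\mathbb B_{10}.\tag{2.7}$$
By (2.7) and dominated convergence, $G(x)-G(0)$ tends uniformly on $\mathbb B_{10}$ to
$$\int_{\mathbb R^d}\int_{|z|}^{|z-x|}r^{\beta-1}e^{-p_0b_dr^d}\,dr\,dz=0.$$
Since $\operatorname{supp}\mu$ meets $\mathbb B_1$, the function $v=G-\min_XG$ satisfies
$$v\ge0\text{ on }X,\qquad v=0\text{ on }\operatorname{supp}\mu,\qquad v\to0\text{ uniformly on }\mathbb B_{10}.\tag{2.8}$$

**Proposition 2.5.** *The density of the absolutely continuous part of $\mu$ converges to $p_0$ in Lebesgue measure on $\mathbb B_{1/2}$.*

Sections 3 and 4 are devoted to this proposition.

*Proof of Theorem 2.1.* Let $p_a$ be the density of the absolutely continuous part of $\mu_a$, in the original coordinates. Proposition 2.5 shows that, for $p\lambda$-almost every $x_0$, the function $x\mapsto p_a(x_0+\varepsilon x)$ converges to $p(x_0)$ in measure on a fixed small ball $\mathbb B_c$. By continuity of translations and dominated convergence,
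$$\|\mu_a-p\lambda\|=2\int(p-p_a)_+=\frac2{\lambda(\mathbb B_c)}\int\!\!\int_{\mathbb B_c}\big(p(x_0)-p_a(x_0+\varepsilon x)\big)_+dx\,dx_0+o(1)\to0$$
along the subsequence. The original sequence was arbitrary. □

## 3 Singularities of the first variation

Call $\psi$ *admissible* if it is a Schwartz function whose Fourier transform vanishes near the origin. Put $\psi^\tau=\tau^{-d}\psi(\cdot/\tau)$. Then
$$\|\psi^\tau*u\|_1\le C_j\tau^j\|u\|_{W^{j,1}},\qquad j\ge0.\tag{3.1}$$
Fix a smooth $\zeta$ with $\mathbb 1_{\mathbb B_1}\le\zeta\le\mathbb 1_{\mathbb B_2}$, and put $\sigma=\zeta\mu$. For $y\in\mathbb B_3$ define
$$K_y(x)=\int_Xq(z)\,\frac{w(\rho(z,y))}{\rho(z,y)}\,e_2\big(\mu(B(z,\rho(z,y)))\big)\,\big((z-y)\cdot D^2f(y)x\big)_+\,dz.$$
This function is positively homogeneous of degree one in $x$. Put $\gamma=1/(2d+5)$.

**Theorem 3.1.** *There is $c_*>0$ such that, for admissible $\psi$, $0<\tau\le1$ and $y,y'\in\mathbb B_3$,*
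$$\Big\|\psi^\tau*\Big(\zeta v+\int K_y(\cdot-y)\,\sigma(dy)\Big)\Big\|_1\le C\tau^{d+1+\gamma},\tag{3.2}$$
$$\int|\psi*K_y|(x)\,(1+|x|)^{1/4}dx\le C,\tag{3.3}$$
$$|K_y(x)-K_{y'}(x)|\le C|x|\,|y-y'|,\qquad\big|K_y(x)-c_*|x|\big|\le o(1)|x|.\tag{3.4}$$
*The bounds are uniform in $y$ and $y'$, and $C$ may depend on $\psi$.*

By (3.3), the potential in (3.2) alone contributes $O(\tau^{d+1})$. The point of the theorem is the gain $\tau^\gamma$. Its proof needs three lemmas.

### 3.1 Integrals over polytopes

In this subsection $P$ is a $d$-dimensional convex polytope with at most $N$ facets, contained in a fixed ball. Constants do not otherwise depend on $P$. A *flag* is a chain of faces $P_0\subset\dots\subset P_d=P$ with $\dim P_i=i$. There are at most $N^d$ flags.

Identify an affine function $\ell(z)=\eta\cdot z+t$ with $(\eta,t)\in\mathbb R^{d+1}$. For a face $P'$, let $|\ell|_{P'}$ be the length of the projection of $\ell$ onto the linear span of $P'\times\{1\}$.

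**Lemma 3.2.** *Let $n=(d+1)^2$, and let $\vartheta$ be the $n$-th derivative of a function in $C_c^\infty(\mathbb R)$. For every affine $\ell$ and smooth $b$,*
$$\Big|\int_Pb(z)\,\vartheta(\ell(z))\,dz\Big|\le C\|b\|_{C^n}\sum_{\text{flags}}\ \prod_{i=0}^d(1+|\ell|_{P_i})^{-1}.$$

*Proof.* We prove the corresponding bound for each face $P'$, by induction on its dimension $k$. Let $\nabla'\ell$ be the gradient along $P'$. For any $z_0\in P'$ one has $|\ell|_{P'}\asymp|\nabla'\ell|+|\ell(z_0)|$.

If $|\ell|_{P'}$ is bounded by a large constant, the claim is trivial. Otherwise, either the integral vanishes, or $\ell(z_0)\in\operatorname{supp}\vartheta$ for some $z_0\in P'$. In the latter case $k\ge1$ and $|\nabla'\ell|\ge c|\ell|_{P'}$.

Integrate by parts $k+1$ times in the direction of $\nabla'\ell$, taking primitives of $\vartheta$. The remaining integral over $P'$ is $O(|\ell|_{P'}^{-k-1})$, which is bounded by a constant times the product for any flag of $P'$. Each boundary term is an integral of the same type over a facet of $P'$, multiplied by $O(|\ell|_{P'}^{-1})$, so the induction hypothesis applies. At most $n$ integrations are used in all. □

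**Lemma 3.3.** *Let $f$ be smooth, with $cI\le D^2f\le CI$, $f(0)=0$ and $\nabla f(0)=0$. Put $\ell_x(z)=f(x)+\nabla f(x)\cdot(z-x)$ and, for smooth $A$,*
$$g(x)=\int_PA(x,z)\,\ell_x(z)_+\,dz,\qquad k(x)=\int_PA(0,z)\,(z\cdot D^2f(0)x)_+\,dz.$$
*Let $0<\delta\le1$, and assume one of the following:*

*(i) every facet hyperplane of $P$ is at distance at least $\delta$ from the origin;*

*(ii) $A(x,\cdot)=0$ for $|x|<\delta$.*

*Then, for admissible $\psi$ and all $\tau>0$,*
$$\|\psi^\tau*(g-k)\|_1\le CQ\,\tau^{d+1+\gamma},\qquad\int|\psi*k|(x)(1+|x|)^{1/4}dx\le CQ.$$
*Here $Q=N^d\delta^{-1}\|A\|_{C^J}(1+\|D^2f\|_{C^J})^J$, the integer $J$ depends only on $d$, and the norms are taken over a fixed bounded set.*

*Proof.* The function $g$ vanishes outside a fixed ball, and $|g(x)-k(x)|\le CQ|x|^2$. Choose a smooth $\chi\ge0$ supported in $[1/2,2]$ such that $\sum_s\chi(r/s)=1$, where $s$ runs over the integer powers of $2$. Put $\chi_s(x)=\chi(|x|/s)$. We claim that
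$$\|\psi^\tau*(\chi_sg)\|_1+\|\psi^\tau*(\chi_sk)\|_1\le CQ\,\tau^{d+3/2}s^{-1/2}.\tag{3.5}$$

*Rescaling.* Write $x=s\xi$ with $1/2\le|\xi|\le2$. Both $g(s\xi)/s$ and $k(s\xi)/s$ are integrals over $P$ of a smooth amplitude times $(\ell^\xi)_+$, where
$$\ell^\xi=(\eta,-\bar s\,\varphi(\eta)).$$
For $g$ we have $\bar s=s\le C$ and $\eta=\nabla f(s\xi)/s$, and $\varphi$ is the Legendre transform of $s^{-2}f(s\,\cdot)$. For $k$ we have $\bar s=0$ and $\eta=D^2f(0)\xi$. In both cases $\xi\mapsto\eta$ is bi-Lipschitz and $|\eta|\asymp1$.

*The integral for one flag.* We show that, for $0<h\le1$,
$$\int\prod_{i=0}^d(1+|\ell^\xi|_{P_i}/h)^{-1}d\xi\le C\delta^{-1}h^{d+1}\log^d(2/h),\tag{3.6}$$
unless the function in question vanishes. The factor with $i=d$ is $O(h)$. Let $\pi$ be the projection onto the span of $P_{d-1}\times\{1\}$, written in orthonormal coordinates adapted to the flag. The product of the other factors is at most $\Theta(\pi\ell^\xi)$, where $\Theta(t)=\prod_{i=1}^d(1+|t_i|/h)^{-1}$. The integral of $\Theta$ over a bounded set is $O(h^d\log^d(2/h))$.

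Suppose first that $\bar s\ge\delta/4$. The map $(t,\eta)\mapsto t(\eta,-\bar s\varphi(\eta))$, $1\le t\le2$, is injective. Its Jacobian is $t^d\bar s\,(\eta\cdot\nabla\varphi-\varphi)\asymp\bar s$. Since $\Theta(\pi\ell)\le2^d\Theta(t\pi\ell)$, this change of variables gives (3.6).

Suppose now that $\bar s<\delta/4$. Under (ii) the function in question vanishes. Under (i) the facet $P_{d-1}$ lies in a hyperplane $\{z\cdot u=t_0\}$ with $|u|=1$ and $\delta\le t_0\le C$. The map $\eta\mapsto\pi\ell^\xi$ is at most two-to-one. Since $|\nabla\varphi|\le2$, its Jacobian satisfies
$$\frac{|t_0-\bar s\,u\cdot\nabla\varphi|}{\sqrt{1+t_0^2}}\ge c\delta.$$
This again gives (3.6).

*Decomposition of the positive part.* Convolve $t_+$ with a function in $C_c^\infty(\mathbb R)$ that has integral one and vanishing moments of orders $1,\dots,n+2$. Call the result $T$. Then
$$t_+=T(t)+\sum_{h=1,1/2,\dots}h\,\vartheta(t/h),\qquad\vartheta(t)=\tfrac12T(2t)-T(t),$$
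and $\vartheta$ and its derivatives satisfy the hypothesis of Lemma 3.2.

Let $u_h(\xi)$ be the contribution of the term with index $h$, multiplied by $\chi(|\xi|)$. Each derivative in $\xi$ costs at most a factor $h^{-1}$. Lemma 3.2 and (3.6) give
$$\|u_h\|_{W^{j,1}}\le CQ\,h^{d+3/2-j},\qquad0\le j\le d+2.$$
By (3.1), with $j=0$ for $h\le\tau$ and $j=d+2$ for $h>\tau$, we get $\sum_h\|\psi^\tau*u_h\|_1\le CQ\tau^{d+3/2}$. The contribution of $T$ is smooth and obeys the same bound. Returning to the variable $x$ proves (3.5).

*Summation.* Use (3.5) for $s>\tau^{(2d+3)/(2d+5)}$, and $\|\chi_s(g-k)\|_1\le CQs^{d+2}$ for smaller $s$. This gives the first assertion.

For the second, the pieces with $s\le1$ satisfy $\|\chi_sk\|_1\le CQs^{d+1}$. For $s>1$, (3.5) bounds the weighted integral over $\mathbb B_{4s}$ by $CQs^{-1/4}$, and the rapid decay of $\psi$ gives the same bound outside this ball. □

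### 3.2 A bound on the potential of the optimal measure

For a Voronoi cell, $\delta$ will be comparable to the distance to the nearest other point. The next lemma makes $\delta^{-1}$ integrable. The use of the Laplacian follows an idea of [1].

**Lemma 3.4.** *$\sup_y\int_{\mathbb B_5}|y-y'|^{-1}\mu(dy')\le C$. In particular, $\mu$ has no atoms in $\mathbb B_5$.*

*Proof.* Fix $y_0\in\operatorname{supp}\mu\cap\mathbb B_5$, and put $O=y_0+\mathbb B_{1/4}$ and $U(x)=\int_O|x-y|^{-1}\mu(dy)$. We show that
$$\Delta G\le C-cU\tag{3.7}$$
in the sense of distributions in the interior of $O$.

The gradient in $x$ of the inner integral in (2.4) is $E_z(\rho)\,w(\rho)\nabla_x\rho$, where $E_z(t)=e_1(\mu(B(z,t)))$ is non-increasing. Since $d+\beta>2$, the field $w(\rho)\nabla_x\rho$ belongs to $W^{1,1}_{\rm loc}$. Its divergence is bounded by $C(1+|z|)|z-x|^{\beta-2}$.

Test with a smooth $\phi\ge0$ supported in $O$, and apply the product rule. By (2.7), the term containing the divergence contributes at most $C\int\phi$ after integration in $z$. For each $z$, the other term is
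$$\int_0^\infty\Big(\int_{\{x:\rho(z,x)=t\}}\phi\,w(t)|\nabla_x\rho|\,dS\Big)\,dE_z(t)\le0.$$
Keep only $z\in\mathbb B_9$ and $1\le t\le2$. There $-dE_z$ is at least $c$ times the image of $\mu|_O$ under $y\mapsto\rho(z,y)$.

For fixed $y$, the coarea formula lets us integrate first over $z$ in the hyperplane $\{\rho(z,x)=\rho(z,y)\}$, with density
$$\frac{\rho(z,y)}{|\nabla f(x)-\nabla f(y)|}\asymp\frac1{|x-y|}.$$
This hyperplane crosses the segment $[x,y]$, so its part with $1\le\rho(z,y)\le2$ has area at least $c$. This proves (3.7).

The function $U$ is lower semicontinuous. If $U(y_0)>C/c$, then $G$ is strictly superharmonic near its local minimum $y_0$, which is impossible. Together with **(R2)**, this proves the bound at points of $\operatorname{supp}\mu\cap\mathbb B_5$. For a general $y$, let $y_0$ be the nearest such point and use $|y_0-y'|\le2|y-y'|$. □

### 3.3 Proof of Theorem 3.1

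Let $\Pi^{(k)}$ be the Poisson process with intensity $\mu$ or, in the binomial model, a sample of $a-k$ points with law $\mu/a$. Then $\Pi=\Pi^{(1)}$ avoids a set $B$ with probability $e_1(\mu(B))$. We use the Mecke formula [10, Chapter 4] and its elementary binomial analogue:
$$\mathbf E\sum_{y\in\Pi^{(k)}}\phi(y,\Pi^{(k)}-\delta_y)=\theta_k\int\mathbf E\,\phi(y,\Pi^{(k+1)})\,\mu(dy),\tag{3.8}$$
where $\theta_k=1$ or $\theta_k=1-k/a$, respectively.

*Splitting the cost.* For dyadic $R$ put $w_R(r)=w(r)\chi(r/R)$ and $c_R(t)=\int_t^\infty w_R$.

If $R$ is large and $|z|\le2cR$, then $B(z,R/2)\supset\mathbb B_{10}$. For such $R$, let $q_R$ be $q$ times a smooth cutoff that vanishes on $\mathbb B_{cR}$ and equals one outside $\mathbb B_{2cR}$. For other $R$, let $q_R=q$. By **(R1)**, $\|q_R\|_{C^J}\le C_k(1+R/L)^{-k}$ for all $k$. Define
$$g_R(x)=\int_Xq_R(z)\big(c_R(\rho(z,x))-c_R(\rho(z,\Pi))\big)_+dz.$$

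Let $\mathcal A_R$ be the event that $\Pi$ avoids some member of $\mathcal S_R$, or the sure event if $R<R_0$. Outside $\mathcal A_R$, the function $g_R$ vanishes on $\mathbb B_2$. By **(R3)** and (2.6),
$$\|q_R\|_{C^J}\,\mathbf P(\mathcal A_R)^{1/2}\le C_k(1+R)^{-k}\quad\text{for all }k,\tag{3.9}$$
and likewise for $\Pi^{(2)}$ and $\Pi^{(3)}$. The balls removed by the cutoff do not affect $G(x)-G(0)$. Hence
$$v=\mathrm{const}-\sum_R\mathbf E\,g_R\quad\text{on }\mathbb B_2,\tag{3.10}$$
and the constant is bounded, by (2.8) and (3.9).

*Splitting into cells.* For each distinct $y\in\Pi$, let $P_y$ be the intersection of its Voronoi cell with $X$ and with the cube $y+[-C_1R,C_1R]^d$. Choose $C_1$ so that the cube contains $\{z:\rho(z,y)\le2R\}$. Then
$$g_R(x)=\int_Xq_R\,c_R(\rho(z,x))\,dz-\sum_y\int_{P_y}q_R\,c_R(\rho(z,x))\,dz+\sum_yg_{R,y}(x),\tag{3.11}$$
where
$$g_{R,y}(x)=\int_{P_y}q_R(z)\big(c_R(\rho(z,x))-c_R(\rho(z,y))\big)_+dz.$$

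Put $n_R=1+\Pi(\mathbb B_{C(1+R)})$. At most $n_R$ points contribute on $\mathbb B_2$, and their polytopes have at most $Cn_R$ facets. Put also
$$a_R=R^{d+\beta-1-\gamma}(1+R)^C\|q_R\|_{C^J}.$$

The first two types of terms in (3.11) are smooth. After multiplication by $\zeta$ and convolution with $\psi^\tau$, each has $L^1$ norm at most $Ca_R\tau^{d+1+\gamma}$. For an integral over $P_y$, this follows from (3.1) after rescaling by $R$. The same applies to the integral over $X$ when $R\ge1$. When $R<1$, the substitution $z=x+Rz'$ shows that the integral over $X$ is $O(R^{d+\beta})$ in $C^{d+2}(\mathbb B_2)$.

For the last type, put $\tilde w(t)=w_R(\sqrt t)/\sqrt t$, which is smooth. Then
$$c_R(\rho(z,x))-c_R(\rho(z,y))=\frac{\rho(z,y)^2-\rho(z,x)^2}2\int_0^1\tilde w\big(t\rho(z,x)^2+(1-t)\rho(z,y)^2\big)dt.$$
Move the origin to $y$ and subtract from $f$ its tangent plane there. The first factor becomes $\ell_x(z)$. After rescaling by $R$, the function $\zeta g_{R,y}$ is therefore $R^{d+\beta}$ times a function $g$ of Lemma 3.3. Its homogeneous part corresponds to $\zeta(y)k_{R,y}(x-y)$, where
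$$k_{R,y}(x)=\int_{P_y}q_R(z)\frac{w_R(\rho(z,y))}{\rho(z,y)}\big((z-y)\cdot D^2f(y)x\big)_+dz.$$

If $y\notin\mathbb B_3$, condition (ii) holds with $\delta^{-1}=1+R$. If $y\in\mathbb B_3$, condition (i) holds with
$$\delta^{-1}=C(1+R)\Big(1+\sum_{y'\in\Pi\cap\mathbb B_4,\ y'\ne y}|y-y'|^{-1}\Big).$$
Moreover, for $y\in\mathbb B_3$ the function $k_{R,y}$ vanishes outside $\mathcal A_R$. Lemma 3.3 now gives
$$\Big\|\psi^\tau*\Big(\zeta g_R-\sum_y\zeta(y)k_{R,y}(\cdot-y)\Big)\Big\|_1\le C\tau^{d+1+\gamma}a_R\,\mathbb 1_{\mathcal A_R}\,n_R^{d+1}\Big(1+\sum_{y\ne y'\in\Pi\cap\mathbb B_4}|y-y'|^{-1}\Big).$$

*Taking expectations.* Apply (3.8) twice to the last sum. Adding points can only decrease $\mathbb 1_{\mathcal A_R}$, and the moments of $n_R$ grow polynomially in $R$ by **(R2)**. Lemma 3.4, the Cauchy–Schwarz inequality and (3.9) bound the expectation of the right-hand side by
$$C_k\,\tau^{d+1+\gamma}R^{d+\beta-1-\gamma}(1+R)^{-k}$$
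for every $k$. This is summable over dyadic $R$.

For $y\in\mathbb B_3$ and almost every $z$, the probability that $z$ lies in the cell of $y$ in $\Pi^{(2)}+\delta_y$ is $\theta_1^{-1}e_2(\mu(B(z,\rho(z,y))))$. Thus $K_y=\theta_1\sum_R\mathbf E\,k_{R,y}$, with the cells taken in this configuration. Now (3.8) and (3.10) give (3.2). The same representation, Lemma 3.4 and the second assertion of Lemma 3.3 give (3.3).

*Dependence on $y$.* Let $|x|=1$. The factor $\rho^{-1}w(\rho)((z-y)\cdot D^2f(y)x)_+$ in $K_y$ is at most $C|z-y|^{\beta-1}$, and its gradient in $y$ is at most $C(1+|z|)|z-y|^{\beta-2}$. By (2.7), changing $y$ to $y'$ in this factor changes the integral by $O(|y-y'|)$.

The change in $q\,e_2$ is at most $C_k(1+|z|)^{-k}$ times the $\mu$-mass of the points $y''$ for which $\rho(z,y'')$ lies between $\rho(z,y)$ and $\rho(z,y')$. Consider the shell $|z-y|\asymp R$. Only $y''\in\mathbb B_{C(1+R)}$ occur. For each such $y''$, the point $z$ is confined to a slab of width $C(1+R)|y-y'|/|y-y''|$. By Lemma 3.4 and **(R2)**, the shell contributes at most $C_kR^{d+\beta-2}(1+R)^{-k}|y-y'|$. Summing over dyadic $R$ proves the first part of (3.4).

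The second part follows from **(R1)**, **(R2)** and (2.7) by dominated convergence, with
$$c_*|x|=\int|z|^{\beta-2}e^{-p_0b_d|z|^d}(z\cdot x)_+\,dz.\qquad\square$$

## 4 An obstacle problem of order $d+1$

Put $m=(d+1)/2$. Away from the origin, the Fourier transform of $-|x|$ is a positive multiple of $|\xi|^{-d-1}$. Let $\Lambda$ be the positive multiple of $(-\Delta)^m$ such that $(\Lambda\psi)*(-c_*|\cdot|)=\psi$ for admissible $\psi$.

Fix radial Schwartz functions $\psi$ and $\tilde\psi$ whose Fourier transforms are supported in $\{1/2\le|\xi|\le2\}$ and $\{1/4\le|\xi|\le4\}$, respectively. Choose them so that $\sum_i\hat\psi(2^{-i}\xi)=1$ for $\xi\neq0$ and $\tilde\psi*\psi=\psi$. Put $\omega(x)=(1+|x|)^{-d-1}$. For these kernels, write $\psi_i=2^{id}\psi(2^i\,\cdot)$, and similarly $\tilde\psi_i$ and $\omega_i$.

For a sequence $u=(u_i)_{i\ge0}$ of integrable functions define
$$\mathcal Nu=\sup_j\Big|\sum_{i\le j}\tilde\psi_i*u_i\Big|+\sum_{k\ge0}2^{-k/2}\Big(\sum_i(\omega_{i-k}*|u_i|)^2\Big)^{1/2}.$$
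The operator $\mathcal N$ is sublinear, and
$$\mathcal Nu\le C\sum_{i}\sum_{k\ge0}2^{-k/2}\,\omega_{i-k}*|u_i|,\qquad\|\mathcal Nu\|_1\le C\sum_i\|u_i\|_1.\tag{4.1}$$

### 4.1 A weak type inequality

**Lemma 4.1.** *Let $T_i$, $i\ge0$, be integral operators whose kernels satisfy*
$$\sup_y\int|T_i(x,y)|(1+2^i|x-y|)^{1/8}dx\le\delta,\qquad\sup_x\int|T_i(x,y)|\,dy\le\delta.$$
*If $\sigma$ is a finite positive measure and $u_i=T_i(\tilde\psi_i*\sigma)$, then $\lambda\{\mathcal Nu>t\}\le C\delta\|\sigma\|/t$ for all $t>0$.*

*Proof.* First, $\|\mathcal Nu\|_2^2\le C\sum_i\|u_i\|_2^2$ for any sequence $u$. For the second term of $\mathcal N$ this is Young's inequality. For the first, split the indices into residue classes modulo $10$. Within a class the Fourier supports are separated, so each partial sum is a mollification of the full sum. The Hardy–Littlewood maximal theorem and orthogonality then apply.

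Take the Calderón–Zygmund decomposition of $\sigma$ at height $t/\delta$ (see [16, Chapter I]). It gives disjoint dyadic cubes $Q$ and a representation $\sigma=g\lambda+\sum_Qb_Q$, in which $b_Q$ is carried by $Q$ and has total mass zero, and
$$\|g\|_2^2\le C(t/\delta)\|\sigma\|,\qquad\sum_Q\lambda(Q)\le\delta\|\sigma\|/t,\qquad\sum_Q\|b_Q\|\le2\|\sigma\|.$$
By Schur's test, $T_i$ has norm at most $\delta$ on $L^2$. Chebyshev's inequality therefore gives the required bound for $g$.

Let $Q$ have side $l$. Cancellation gives $\|\tilde\psi_i*b_Q\|_1\le C2^il\|b_Q\|$. Combining this with the weighted bound on the kernels, we get
$$\int_{(3Q)^{\mathbf c}}\omega_{i-k}*|T_i(\tilde\psi_i*b_Q)|\le C\delta\|b_Q\|\min\{2^il,\ (1+2^{i-k}l)^{-1/8}\}.$$
The sum over $i$ is at most $C(1+k)\delta\|b_Q\|$. By (4.1), the contribution of $\sum_Qb_Q$ has integral at most $C\delta\|\sigma\|$ outside $\bigcup3Q$. Markov's inequality completes the proof. □

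### 4.2 Regularity at a point

**Lemma 4.2.** *There is $\delta_0>0$ with the following property. Let $V\in H^m$ be non-negative and supported in $\mathbb B_3$, and let $\sigma$ be a finite positive measure with $\int V\,d\sigma=0$. Suppose that in the interior of $\mathbb B_{1/2}$*
$$\Lambda V=\sigma-p_0+E,\qquad E=E^0+\sum_{i\ge0}\tilde\psi_i*u_i,$$
*where $\sup_i\|u_i\|_1<\infty$ and*
$$\|V\|_{H^m}+\|E^0\|_\infty+\mathcal Nu(0)\le\delta\le\delta_0.$$
*Let $\phi$ be a fixed smooth radially decreasing function, equal to one on $\mathbb B_1$ and supported in the interior of $\mathbb B_2$. Then, for all $j\ge2$,*
$$\Big|2^{jd}\int\phi^2(2^jx)\,\sigma(dx)-p_0\int\phi^2\Big|\le C\delta.$$

*Proof.* Since $m>d/2$, the function $V$ is continuous, $\sigma\in H^{-m}$, and the series converges in $H^{-m}$. Put $V_j(x)=2^{j(d+1)}V(2^{-j}x)$. Let $\sigma_j=\sigma(2^{-j}\cdot)$ and $E_j=E(2^{-j}\cdot)$ be the dilated distributions. For $j\ge2$,
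$$\Lambda V_j=\sigma_j-p_0+E_j\quad\text{in the interior of }\mathbb B_2.\tag{4.2}$$

*The perturbation.* For $g\in H^m$ supported in $\mathbb B_2$,
$$|\langle E_j,g\rangle|\le\delta\|g\|_1+\delta_j\|g\|_{H^m},\qquad\text{where }\sum_{j\ge2}\delta_j^2\le C\delta^2.\tag{4.3}$$
Indeed, $E^0$ and the constant $\sum_{i\le j}\tilde\psi_i*u_i(0)$ give the first term. For $i\le j$, the oscillation of $\tilde\psi_i*u_i$ on $2^{-j}\mathbb B_2$ is at most $C2^{i-j}\omega_i*|u_i|(0)$.

For $i=j+k$ with $k\ge1$, use $|\tilde\psi_k*g|\le C2^{-k/2}\|g\|_{H^m}\,\omega$. On $\mathbb B_4$ this follows from the Cauchy–Schwarz inequality in Fourier space, and outside $\mathbb B_4$ from the decay of $\tilde\psi$. Thus one may take
$$\delta_j=C\sum_{i\le j}2^{i-j}\omega_i*|u_i|(0)+C\sum_{k\ge1}2^{-k/2}\omega_j*|u_{j+k}|(0).$$
This sequence has $\ell^2$ norm at most $C\mathcal Nu(0)$.

*The energy inequality.* Define
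$$\alpha_j=\int\phi^2V_j,\qquad n_j=\|\phi V_j\|_{H^m},\qquad t_j=\int\frac{V_j(x)\,dx}{(1+|x|)^{2d+1}}=\int\frac{V(x)\,dx}{(2^{-j}+|x|)^{2d+1}}.$$
Test (4.2) with $\phi^2V_j$. The measure $\sigma_j$ contributes nothing, so
$$\langle\Lambda V_j,\phi^2V_j\rangle+p_0\alpha_j\le\delta\alpha_j+C\delta_jn_j.\tag{4.4}$$

Let $W=\phi(\cdot/4)V_j$. Off the diagonal, the kernel of $\Lambda$ is a multiple of $|x-y|^{-2d-1}$; it is zero for odd $d$. Hence $|\langle\Lambda(V_j-W),\phi^2V_j\rangle|\le Ct_j\alpha_j$.

The commutator of $\Lambda$ with multiplication by $\phi$ maps $H^{m-1}$ to $H^{-m}$. This follows in Fourier space from $\big||\xi|^{2m}-|\eta|^{2m}\big|\le C|\xi-\eta|(|\xi|+|\eta|)^{2m-1}$. Consequently,
$$\langle\Lambda W,\phi^2W\rangle\ge cn_j^2-C\|W\|_{H^{m-1}}^2.$$
For every $\eta>0$ one has $\|W\|^2_{H^{m-1}}\le\eta\|W\|^2_{H^m}+C_\eta\|W\|_1^2$. Also $\|W\|_{H^m}\le Cn_{j-2}$ and, since $V\ge0$,
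$$\alpha_j\le\|W\|_1\le C\min(t_j,\alpha_{j-3}).$$
Choose $\eta$ small and $\delta_0\le p_0/2$. Then (4.4) gives, for some $c_1>0$,
$$c_1n_j^2+\tfrac12p_0\alpha_j\le\tfrac12c_1n_{j-2}^2+Ct_j\alpha_{j-3}+C\delta_j^2,\qquad j\ge2.\tag{4.5}$$

*Summation over scales.* Put $S_k=\sum_{j=2}^k\alpha_j$ and $S_1=0$. The numbers $n_0,n_1,\alpha_{-1},\alpha_0,\alpha_1$ are $O(\delta)$. A dyadic decomposition of the integral defining $t_j$ gives $t_j\le C(\delta+S_{j-1})$. Summing (4.5) over $2\le j\le k$, we obtain
$$S_k\le C(\delta+S_{k-1})^2.$$
If $4C\delta_0\le1$, induction gives $S_k\le\delta$ for all $k$. Hence $t_j\le C\delta$ for all $j$.

Finally, test (4.2) with $\phi^2$. Since $|\Lambda(\phi^2)|\le C(1+|x|)^{-2d-1}$, the bound on $t_j$ and (4.3) give $|\langle\sigma_j-p_0,\phi^2\rangle|\le C\delta$. □

### 4.3 Proof of Proposition 2.5

Let $V=\zeta v$ and $\sigma=\zeta\mu$. By (2.8), $V\ge0$ and $\int V\,d\sigma=0$.

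By (3.2) and (3.3), $\|\psi_i*V\|_1\le C2^{-i(d+1)}$ for $i\ge0$. Young's inequality then gives $\|\psi_i*V\|_2\le C2^{-i(m+1/2)}$, so $V$ is bounded in $H^{m+1/4}$. Since $V\to0$ uniformly and has a fixed bounded support,
$$\|V\|_{H^m}\to0.\tag{4.6}$$

Define $E=\Lambda V-\sigma+p_0\zeta$, so that $\Lambda V=\sigma-p_0+E$ in the interior of $\mathbb B_1$. Put
$$h_y=(\Lambda\psi)*(c_*|\cdot|-K_y),\qquad h_{y,i}=2^{id}h_y(2^i\,\cdot).$$
Applying (3.2) to the admissible function $\Lambda\psi$ gives
$$\Big\|\psi_i*E-\int h_{y,i}(\cdot-y)\,\sigma(dy)\Big\|_1\le C2^{-i\gamma}.\tag{4.7}$$

To estimate $h_y$, use (3.4) inside a large ball and (3.3) outside it. Uniformly in $y,y'\in\mathbb B_3$, this gives
$$\int|h_y|(1+|x|)^{1/8}dx\to0,\qquad\|h_y-h_{y'}\|_1\le C|y-y'|^{1/(4d+5)}.\tag{4.8}$$

Partition $\mathbb R^d$ into cubes of side $2^{-i/2}$. For $y$ in a cube that lies in $\mathbb B_3$ and has centre $\bar y$, put
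$$T_i(x,y)=h_{\bar y,i}(x-y)\,\mathbb 1_{|x-y|\le2^{-i/2}}.$$
For all other $y$, put $T_i(x,y)=0$. For fixed $x$ only boundedly many cubes contribute. Hence, by (4.8), the hypothesis of Lemma 4.1 holds with a constant that tends to zero as $a\to\infty$.

Since $h_y=h_y*\tilde\psi$, the integral in (4.7) equals
$$\iint h_{y,i}(x-y')\,\tilde\psi_i(y'-y)\,dy'\,\sigma(dy).$$
For large $i$, replace $h_{y,i}(x-y')$ here by $T_i(x,y')$. By (4.8) and the decay of $\tilde\psi$, the $L^1$ error is $O(2^{-i\gamma'})$ for some $\gamma'\in(0,\gamma]$. Therefore, uniformly in $a$,
$$\psi_i*E=T_i(\tilde\psi_i*\sigma)+r_i,\qquad\|r_i\|_1\le C2^{-i\gamma'}.$$

Fix $\delta\in(0,\delta_0]$. Choose $i_0$, independently of $a$, so that $\sum_{i\ge i_0}\|r_i\|_1\le\delta^2$. Put $u_i=\psi_i*E$ for $i\ge i_0$ and $u_i=0$ otherwise. Then $E=E^0+\sum_i\tilde\psi_i*u_i$, where $E^0$ is the convolution of $E$ with a fixed Schwartz function. By (4.6) and **(R2)**, $\|E^0\|_\infty\to0$. By (4.1) and Lemma 4.1,
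$$\lambda\{\mathcal Nu>\delta/2\}\le C\delta+o(1).$$

For large $a$, Lemma 4.2 applies, after a translation, at every point of $\mathbb B_{1/2}$ outside this set. By the Lebesgue differentiation theorem, the density of the absolutely continuous part of $\mu$ is within $C\delta$ of $p_0$ at almost all such points. Since $\delta$ is arbitrary, the proposition follows. This completes the proof of Theorem 2.1. □

## 5 Applications and examples

In each example $d\ge2$, and convergence is in total variation.

**Example 5.1.** (*Optimal placement of stations.*) Let $X$ be a convex polytope, let the subscribers' density $q$ extend smoothly to a neighbourhood of $X$, and let the connection cost be $|z-x|^\beta$. Take $f(x)=|x|^2/2$ and $w_0=1$ on $[0,\operatorname{diam}X]$. The other values of $w_0$ affect only the cost of the empty configuration, whose probability does not depend on $\mu$.

The normalised optimal intensity converges to the density proportional to $q^{d/(d+\beta)}$. For such data, the law found in [11, Section 5.3], including the planar exponent $2/3$, holds with no assumption on the optimal measures.

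**Example 5.2.** (*Random quantisers.*) In the binomial model take $X=\mathbb R^d$, $f(x)=|x|^2/2$ and $w_0\equiv1$. Then $\mu_n$ is the best law from which to draw $n$ independent codewords for the source $q$ under $\beta$-th power distortion. For a non-degenerate Gaussian source $N(0,\Sigma)$,
$$\big\|\mu_n-N\big(0,(1+\beta/d)\Sigma\big)\big\|\to0.$$
Thus, in each fixed dimension, the designs on a sphere studied in [12, 13] are not optimal for large $n$. Neither is any finite or countable mixture of them.

**Example 5.3.** (*Approximation by tangent planes.*) Let $X$ be a convex polytope, let $f$ satisfy **(F)**, and take $\beta=2$ and $q=1$ on $X$. Choose $w_0=1$ on the range of $\rho$ over $X\times X$. For non-empty $\Pi$, the cost $F(\Pi)$ is the $L^1$ error of approximating $f$ by the maximum of its tangent planes at the points of $\Pi$. The normalised optimal intensity converges to the density proportional to $(\det D^2f)^{1/(d+2)}$, as predicted in [11, Section 5.4].

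**Example 5.4.** (*Trapping a random ball.*) Let a Euclidean ball have independent centre and radius. Suppose that the centre has density $q\mathbb 1_X$ satisfying **(X)**, and that the radius has density proportional to $r^kw_0(r)$, with $w_0$ as in **(W)** and of compact support. The probability that the Poisson process misses the ball is proportional to $\Phi(\mu)$ with $\beta=k+1$. The normalised optimal intensity converges to the density proportional to $q^{d/(d+k+1)}$, in agreement with [11, Example 5.9].

*Remark 5.1.* The sharp boundary of the balls is essential. Suppose that the objective is
$$\int_Xq(z)\exp\Big\{-\int e^{-|x-z|^2/r^2}\mu(dx)\Big\}\,dz.$$
This functional is also convex, but its first variation is real analytic and non-constant. Its level sets are therefore Lebesgue null, and every minimiser is singular, whatever $r$ and $a$ are. This is the mechanism behind the discreteness results of [14, 15].

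*Remark 5.2.* Theorem 2.1 does not decide whether the singular part of $\mu_a$ is exactly zero for large $a$, or whether the densities converge at every interior point, as Condition **(M)** of [11] literally requires. It also does not cover densities that jump across a curved boundary, because Lemma 3.2 needs the cells $P_y$ to be polytopes.

## References

[1] Balagué, D., Carrillo, J.A., Laurent, T., and Raoul, G. (2013) Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* **209**, 1055–1088.

[2] Bernis, F. (1984) Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* **9**, 271–312.

[3] Böröczky, K., Jr. and Reitzner, M. (2004) Approximation of smooth convex bodies by random circumscribed polytopes. *Ann. Appl. Probab.* **14**, 239–273.

[4] Boutoille, G. and Pagès, G. (2026) Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

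[5] Brandolini, L., Colzani, L., and Travaglini, G. (1997) Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* **35**, 253–275.

[6] Carrillo, J.A., Delgadino, M.G., and Mellet, A. (2016) Regularity of local minimizers of the interaction energy via obstacle problems. *Comm. Math. Phys.* **343**, 747–781.

[7] Cohort, P. (2004) Limit theorems for random normalized distortion. *Ann. Appl. Probab.* **14**, 118–143.

[8] Diaz, R., Le, Q.-N., and Robins, S. (2016) Fourier transforms of polytopes, solid angle sums, and discrete volume. arXiv:1602.08593.

[9] Graf, S. and Luschgy, H. (2000) *Foundations of Quantization for Probability Distributions.* Lect. Notes Math. **1730**, Springer, Berlin.

[10] Last, G. and Penrose, M. (2017) *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

[11] Molchanov, I. and Zuyev, S. (1997) Variational analysis of functionals of a Poisson process. Research Report 3302, INRIA, Sophia Antipolis.

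[12] Pronzato, L. and Zhigljavsky, A. (2026) Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568.

[13] Pronzato, L. and Zhigljavsky, A. (2026) Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

[14] Rose, K. (1994) A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory* **40**, 1939–1952.

[15] Smith, J.G. (1971) The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* **18**, 203–219.

[16] Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

[17] Zador, P.L. (1982) Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28**, 139–149.
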